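# Causal Discovery from an Evolving Mixture of DAGs Without Locating the Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of directed acyclic graphs (DAGs) lets the causal graph differ between subjects and change over time. We identify the edges present at a given time even though every subject may switch among arbitrary mechanisms at unobserved, subject-specific times. We assume that each subject follows a positive first-order Markov process with exogenous switches. The edges are either all lagged, or consist of self-lags and faithful intra-wave edges.

Suppose that each subject's mechanism at a transition also governs the five transitions before it or the five after it. Then twelve waves identify all directed edges present at that transition, including edges inside cycles. The model allows dropout, and within it five cannot be replaced by four. For finite state spaces, we show that persistence of this kind identifies exactly the hypotheses given by polynomial equations in odds ratios. When waves are independent within subjects, four consecutive waves with the same distribution are necessary and sufficient to identify within-subject conditional independence. Finally, we recover sparse lagged graphs over discrete variables from one trajectory whose mechanisms may change every ten steps.

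**Keywords:** Causal discovery, Longitudinal data, Mixture of DAGs, Non-stationarity, Identifiability

## 1. The Problem

Disease processes pass through phases. Poor sleep may lower a patient's mood for some months, and low mood may then disturb sleep. A second patient may pass through the same phases at other times, and a third may have different mechanisms altogether. A longitudinal study records none of the phases.

Strobl (2019) modeled such processes with a mixture of DAGs. The union of the DAGs, called the *father graph*, may contain cycles. He sought to recover it from longitudinal data without parametric assumptions, and used conditional independence (CI) tests to obtain a partially oriented summary.

One might hope to do better by cutting each subject's record into phases and learning a DAG within each. This fails when the phases are short. A phase of ten observations can be neither located nor estimated consistently. Adding subjects or waves only adds new phases with new mechanisms.

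We show that the phases need not be located. We construct a fixed linear contrast of trajectory probabilities. In each subject, it equals a positive weight times a squared causal effect, plus a bias. The bias is a product of two factors. One vanishes if the mechanism has been in force for a short while, and the other vanishes if it will remain in force for a short while. We do not need to know which case holds. Since squares cannot cancel across subjects, the population contrast detects the edge exactly.

**Clinical Significance.** Under the assumptions of Section 4, a cohort determines whether one variable directly affects another at a given visit in any positive fraction of patients. It also determines when no such patients exist. With longer persistence, it determines whether both directions of a feedback loop operate at once in the same patients.

**Technical Significance.** Theorem 1 identifies the father graph at each transition, and Theorem 2 shows that its persistence requirement is optimal when dropout is allowed. Theorem 3 characterizes the identifiable hypotheses on finite state spaces. Theorem 4 gives the sharp answer for independent waves. None of the positive results bounds the number of mixture components or assumes generic parameters.

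Section 2 reviews earlier work, and Sections 3 and 4 set up the model. Section 5 contains the identification results and Section 6 the algorithm. We conclude in Section 7 and defer the longer proofs to the Appendix.

## 2. Related Past Works

Spirtes (1994) and Strobl (2019) studied the CI relations of a mixture of DAGs. Saeed et al. (2020) showed that the Markov property claimed in the latter work fails in general and gave a valid replacement. We borrow Strobl's framework but rely on none of its theorems. CI tests cannot in general separate true edges from those created by mixing (Varıcı et al., 2024a), which led Varıcı et al. (2024b) to use interventions. Mazaheri et al. (2023) use rank tests, assuming a shared graph and few latent classes.

Other methods exploit time. Huang et al. (2020) use an observed time or domain index as a surrogate for the changes. Saggioro et al. (2020) estimate a small number of recurring regimes. Rabel and Runge (2025) adapt CI tests to unobserved contexts. Hu and Shum (2012) identify Markov models with an evolving latent state under invertibility conditions. Our latent state is an entire transition kernel, and we impose no such conditions.

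Our closest technical precedent is the comparison of rearranged trajectories in dynamic logit models (Chamberlain, 1985; Honoré and Kyriazidou, 2000; Honoré et al., 2023). That device removes individual effects that are constant in time, and it underlies the outer blocks of our contrast. Browning and Carro (2014) allow unrestricted but time-constant transition probabilities. Bonhomme et al. (2025) allow unrestricted, time-varying feedback with a parametric outcome model.

We also borrow two statistical ideas. A bias that factors into two errors is the hallmark of doubly robust estimation; see Tchetgen Tchetgen et al. (2010) for odds ratios. Groups of replicates estimate polynomials of a distribution (Halmos, 1946; Vandermeulen and Scott, 2019), and Hao et al. (2023) estimate a variance without bias in the presence of unknown mean shifts.

We know of no earlier result that exactly identifies a causal graph when both the mechanisms and their change points vary freely between subjects.

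## 3. Background Material

### 3.1 Graphical Terminology

We observe $\boldsymbol X=(X_1,\dots,X_p)$ at waves $1,\dots,w$. A *state* is a value of $\boldsymbol X$, and a *trajectory* is a word of states. *Transition* $s$ leads from wave $s$ to wave $s+1$.

Each subject has a DAG at each transition. The *father graph* $\mathcal F_t$ contains $X_j\to X_i$ if a positive fraction of subjects have that edge at transition $t$. It may contain cycles. Placing the DAGs side by side gives the *mother graph*, which also records which edges occur together.

### 3.2 Probabilistic Conventions

Each variable is discrete or ranges over an open subset of a Euclidean space. A subject has a latent *mixture variable* $M$ with an arbitrary distribution, which we call the *population*. We write $f_M$ for the subject's trajectory density and $f=\mathbb E f_M$ for the observed density.

We assume that all subject and population densities in use are finite and continuous. The observed distribution then determines $f$ at every point. A feature is *identified* if all admissible populations with the same $f$ agree on it.

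A *contrast* is a finite formal linear combination of trajectories, and we extend $f_M$ and $f$ linearly to contrasts. Waves that a contrast does not mention are held at arbitrary common values.

## 4. Evolving Mixtures of DAGs

### 4.1 The Framework

Given $M$, the waves form a Markov chain with initial density $\rho$ and transition densities $P_s(x,z)$. The subject remains in the study over transition $s$ with probability $u_s(x^s)v_s(x^{s+1})$. A subject who completes the study therefore has density
$$
f_M(x^1,\dots,x^w)\propto \rho(x^1)\prod_{s=1}^{w-1}K_s(x^s,x^{s+1}),
\qquad K_s(x,z)=u_s(x)P_s(x,z)v_s(z). \tag{1}
$$
All of these functions are positive and continuous, and they depend on $M$ in an arbitrary measurable way. Expectations over $M$ refer to subjects who complete the study. Taking $u_s=v_s=1$ gives the model without dropout.

**Definition 1.** *(Persistence)* Let $L<t<w-L$. A subject is *$L$-persistent at $t$* if
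$$
K_{t-L}=\dots=K_t \quad\text{(left persistence)}
\qquad\text{or}\qquad
K_t=\dots=K_{t+L}\quad\text{(right persistence)}.
$$
A population is $L$-persistent at $t$ if almost every subject is.

The side is unobserved and may depend on the subject's mechanisms. All other kernels are unrestricted. In particular, suppose that a subject's changes are at least $2L$ transitions apart. The subject is then $L$-persistent at every $L<t<w-L$, however short the first and last phases are.

The variable $M$ can include confounders that are constant within phases. It also includes the change times, which are therefore not triggered by the observed values.

### 4.2 Edges as Odds Ratios

We consider two designs for transition $t$. The analyst knows which one applies.

- **Lagged design.** We have $P_t(x,z)=\prod_k\theta_k(z_k\mid x)$. The edge $X_j\to X_i$ is present when $\theta_i$ depends on $x_j$. We allow $i=j$ and assume no faithfulness.
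- **Intra-wave design.** We have $P_t(x,z)=\prod_k\theta_k(z_k\mid x_k,z_{\mathrm{Pa}(k)})$ for a subject-specific DAG. For each edge $X_i\to X_j$, we assume that $\theta_j$ fails to factor into a function of $x_j$ times a function of $z_i$, for some values of its other arguments. This is faithfulness at the collider $X_j^t\to X_j^{t+1}\leftarrow X_i^{t+1}$.

For states $o,y,a$, define the *odds ratio*
$$
\Omega_o(y,a)=\frac{K_t(o,o)K_t(y,a)}{K_t(o,a)K_t(y,o)}
=\frac{P_t(o,o)P_t(y,a)}{P_t(o,a)P_t(y,o)}.
$$
Call $(o,y,a)$ a *$(j,i)$-triple* if $y$ differs from $o$ in exactly coordinate $j$, and $a$ differs from $o$ in exactly coordinate $i$.

**Lemma 1.** *In the lagged design, a subject has $X_j\to X_i$ if and only if $\Omega_o(y,a)\ne1$ for some $(j,i)$-triple. In the intra-wave design with $i\neq j$, the same condition characterizes $X_i\to X_j$.*

*Proof.* In the lagged design, all factors except $\theta_i$ cancel. The odds ratios therefore all equal one exactly when $\theta_i(\cdot\mid y)$ is always proportional to $\theta_i(\cdot\mid o)$. Proportional densities are equal.

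In the intra-wave design, only $\theta_j$ involves $x_j$, so all other factors cancel. The odds ratios all equal one exactly when $\theta_j$ factors in $(x_j,z_i)$ for all values of its other arguments. This holds if $i\notin\mathrm{Pa}(j)$ and fails otherwise by assumption. ∎

## 5. Identification Without Segmentation

### 5.1 The Father Graph at Each Transition

Fix states $o,y,a$. Divide waves $t-5,\dots,t+6$ into three blocks of four waves, and set
$$
\begin{aligned}
A_1&=yaoo, & B_1&=oyao, & C_1&=ooya,\\
A_0&=yoao, & B_0&=yoao+oyoa-yooa, & C_0&=oyoa.
\end{aligned}
$$
With products denoting concatenation, define
$$
\Phi=A_1B_1C_1-2A_1B_0C_1+A_0B_0C_1+A_1B_0C_0-A_0B_1C_0. \tag{2}
$$
This contrast has eleven terms and does not depend on the subject.

**Lemma 2.** *Every subject who is 5-persistent at $t$ satisfies*
$$
f_M(\Phi)=f_M(A_1B_1C_1)\Big(1-\frac1{\Omega_o(y,a)}\Big)^2. \tag{3}
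$$

*Proof.* Write $\Omega=\Omega_o(y,a)$. All the trajectories start at $y$, end at $a$, and equal $o$ at waves $t-2$ and $t+3$. By (1), $f_M(ABC)$ is a common constant times the weights of $A$, $oBo$ and $C$. Here the weight of a word is the product of the kernels along it.

Let $l,c,r$ be the ratios of the weights of $A_0,\ oB_0o,\ C_0$ to those of $A_1,\ oB_1o,\ C_1$, respectively. Then
$$
\frac{f_M(\Phi)}{f_M(A_1B_1C_1)}=1-2c+lc+cr-lr=(1-c)^2-(c-l)(c-r).
$$
On waves $t-2,\dots,t+3$ we have
$$
oB_1o=ooyaoo,\qquad oB_0o=oyoaoo+ooyoao-oyooao.
$$

Suppose that the subject is left persistent. The words $ooyo$ and $oyoo$ use the same transitions, so the second and third terms of $oB_0o$ cancel. Thus $c$ is the ratio of $oyoa$ to $ooya$ under $K_t$, which is $1/\Omega$. Also $l=1/\Omega$.

Suppose instead that the subject is right persistent. The words $oaoo$ and $ooao$ use the same transitions, so the first and third terms cancel. Thus $c$ is the ratio of $yoao$ to $yaoo$ under $K_t$, which is again $1/\Omega$. Also $r=1/\Omega$.

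In both cases, $c=1/\Omega$ and $(c-l)(c-r)=0$. ∎

**Theorem 1.** *Assume model (1), either design, and 5-persistence at $t$. Then waves $t-5,\dots,t+6$ identify $\mathcal F_t$. The edge described in Lemma 1 belongs to $\mathcal F_t$ if and only if $f(\Phi)>0$ for some $(j,i)$-triple. Otherwise $f(\Phi)=0$ for every such triple.*

*Proof.* Integrating out the other waves only introduces positive factors that depend on the first and last states of the window. Equation (3) therefore also holds for the twelve-wave marginal.

Taking expectations shows that $f(\Phi)\ge0$, with equality exactly when $\Omega_o(y,a)=1$ almost surely. By continuity, it suffices to check the condition in Lemma 1 on a countable dense set of triples. The edge thus has positive probability exactly when one of these triples has $f(\Phi)>0$. ∎

The persistence requirement cannot be weakened.

**Theorem 2.** *Consider model (1), with dropout allowed, in the lagged design with two binary variables. For all $4<t<w-4$, there are two finitely supported populations that are 4-persistent at $t$ and have the same distribution on all $w$ waves. No subject in the first has $X_2\to X_1$ at transition $t$, and every subject in the second does.*

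The proof is in Appendix 8.2.

### 5.2 The Identifiable Hypotheses

The next lemma extends (3) to every polynomial in the odds ratios. A polynomial is *multi-affine* if it has degree at most one in each argument. Any polynomial becomes multi-affine once its arguments are listed with enough repetitions.

**Lemma 3.** *Fix states $o,y_1,a_1,\dots,y_D,a_D$ and a multi-affine polynomial $h$ in $D$ arguments. There are a trajectory $\gamma_*$ and a contrast $\Phi_h$ such that every subject who is $(4D+1)$-persistent at $t$ satisfies*
$$
f_M(\Phi_h)=f_M(\gamma_*)\,h\big(\Omega_o(y_1,a_1),\dots,\Omega_o(y_D,a_D)\big).
$$

The proof, in Appendix 8.3, takes an alternating sum along a chain of trajectories that are rearranged first on one side of $t$ and then on the other. The lemma turns out to cover every identifiable hypothesis about $P_t$.

**Theorem 3.** *Let the state space be finite, fix a state $o$, and let $H$ be any set of positive transition matrices. The following are equivalent, whether or not dropout is allowed.*

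1. *For some $L,t,w$, the truth of "$P_t\in H$ for almost every subject" is identified among populations that are $L$-persistent at $t$.*
2. *$H$ is the set of common zeros of polynomials in the odds ratios $\Omega_o(y,a)$.*

We prove this in Appendix 8.4. The theorem also explains why Theorem 1 restricts the design. Let $X_1^{t+1}$ be a fair coin, and let $X_2^{t+1}$ equal $X_1^{t+1}\oplus X_2^t$ with probability $3/4$. This process has no edge $X_2^t\to X_1^{t+1}$. Now multiply $P_t(x,z)$ by $1+z_2$ and renormalize each row. The odds ratios are unchanged, but the probability of $z_1=1$ becomes $7/12$ or $5/12$ according to $x_2$. So when lagged and intra-wave edges mix freely, no value of $L$ in Definition 1 identifies the father graph.

We can also learn which edges occur in the same subjects.

**Corollary 1.** *Assume model (1) and either design.*

1. *Under $(32k+1)$-persistence at $t$, it is identified whether $k$ given edges occur together at $t$ with positive probability. Taking $k=p^2$ identifies the DAGs of the mother graph at $t$ that are maximal under edge inclusion.*
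2. *Suppose that 5-persistence holds at several transitions spaced at least twelve apart, and specify one edge at each. It is identified whether a positive fraction of subjects have all of these edges.*

*Proof.* For any state $o'$, we have $\Omega_{o'}(y,a)\neq1$ exactly when
$$
\big[\Omega_o(o',o')\,\Omega_o(y,a)-\Omega_o(o',a)\,\Omega_o(y,o')\big]^2>0.
$$
This expression is multi-affine in eight arguments. Multiply $k$ such expressions, apply Lemma 3, and argue as in Theorem 1.

For the second claim, concatenate the contrasts (2). Their windows are disjoint and each has fixed end states, so the squared factors in (3) multiply. ∎

### 5.3 Independent Waves

Now suppose that the waves are independent given $M$, with densities $g_s$. This is the sampling scheme in Figure 3(b) of Strobl (2019), where a few samples from one DAG are followed by a few from another. We need neither positivity nor a restriction on the graph. Each $g_s$ may arise from a DAG with its own latent and selection variables.

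Call a subject *$d$-stable at wave $t$* if $g_s=g_t$ on some $d$ consecutive waves that include $t$. The position of those waves is unknown.

**Theorem 4.** *Suppose that waves are independent given $M$ and that almost every subject is $d$-stable at $t$.*

1. *Waves $t-d+1,\dots,t+d-1$ identify $\mathbb E\prod_{k=1}^d g_t(z_k)$ for all $z_1,\dots,z_d$.*
2. *For $d=4$, they identify whether any given relation $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C$ holds in $g_t$ for almost every subject.*
3. *The second claim fails for $d=3$, even for two binary variables.*

*Proof.* For a set $J$ of $d$ waves, let $m_J$ be the average of $\prod_{s\in J}g_s(z_{\sigma(s)})$ over all bijections $\sigma:J\to\{1,\dots,d\}$. Its expectation is observed. It depends on $J$ only through the multiset of densities $g_s$.

Put $W_k=\{t-k,\dots,t-k+d-1\}$ and $V_k=(W_k\cup W_{k+1})\setminus\{t\}$. We claim that
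$$
\prod_{k=1}^d g_t(z_k)=\sum_{k=0}^{d-1}m_{W_k}-\sum_{k=0}^{d-2}m_{V_k}. \tag{4}
$$
Let $W_n$ be the subject's stable window. For $k<n$, the set $V_k$ arises from $W_k$ by replacing $t$ with $t-k-1\in W_n$. Hence $m_{V_k}=m_{W_k}$. For $k\ge n$, it arises from $W_{k+1}$ by replacing $t$ with $t-k+d-1\in W_n$. Hence $m_{V_k}=m_{W_{k+1}}$. Only $m_{W_n}$ survives, which proves (4) and the first claim.

For the second claim, pass to the marginal on $\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C$. The CI relation holds exactly when
$$
g_t(a,b,c)\,g_t(a',b',c)-g_t(a,b',c)\,g_t(a',b,c)=0
$$
on a countable dense set of arguments. The square of the left side has degree four, so its expectation is identified. The third claim is proved in Appendix 8.1. ∎

The first claim recovers the distribution of $d$ independent replicates at wave $t$, although we observe only one. Suppose further that each subject is Markov and faithful to their own DAG. The second claim then decides whether a d-separation, given the selection variables, holds in every DAG active at wave $t$. Dependence created by mixing does not affect this oracle.

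## 6. Designing a Discovery Algorithm

Equation (3) is local in time and non-negative. We can therefore average it along one subject's record instead of across subjects.

Consider one subject with no dropout who follows the lagged design at every transition. Let each variable have at most $q$ values. The *blanket* of $(i,j)$ consists of the parents and children of $X_i$ and $X_j$, together with the parents of those children, in the union of all the subject's DAGs. We exclude $i$ and $j$ from the blanket.

Let $\mathcal T\subseteq\{7,\dots,w-6\}$ contain $m$ transitions. Fix a set $D\supseteq\{i,j\}$ and a $(j,i)$-triple of values of $\boldsymbol X_D$. Let $\varphi_t$ be the coefficient in (2) of the observed word $\boldsymbol X_D^{t-5}\cdots\boldsymbol X_D^{t+6}$. The eleven words are distinct, so $|\varphi_t|\le2$.

> **Algorithm 1.** *Data:* one trajectory, $\mathcal T$, a size bound $b$ and a threshold $\tau$.
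>
> 1. For each ordered pair $(j,i)$ and each $D\supseteq\{i,j\}$ with $|D\setminus\{i,j\}|\le 2b$, let $S(D)$ be the maximum of $m^{-1}\sum_{t\in\mathcal T}\varphi_t$ over all $(j,i)$-triples.
> 2. Omit $X_j\to X_i$ if some $B$ with $|B|\le b$ satisfies $S(\{i,j\}\cup B\cup B')<\tau/2$ for every $B'$ with $|B'|\le b$. Otherwise include the edge.

The search over two sets follows the neighborhood search of Bresler et al. (2013).

**Theorem 5.** *In the setting above, assume that:*

- *the subject is 5-persistent at every $t\in\mathcal T$;*
- *every mechanism assigns probability at least $\kappa>0$ to every value;*
- *every blanket has at most $b$ members;*
- *every edge present at some $t\in\mathcal T$ has a triple for which the average of $(1-1/\Omega_o(y,a))^2$ over $\mathcal T$ is at least $\delta>0$.*

*Set $\tau=\kappa^{24(b+1)}\delta$. If*
$$
m\ge 384\,\tau^{-2}\log\big(2(pq)^{2b+4}/\varepsilon\big),
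$$
*then Algorithm 1 returns the union of the DAGs over $\mathcal T$ with probability at least $1-\varepsilon$. It runs in time $m(pq)^{O(b+1)}$.*

The proof is in Appendix 8.5. For fixed $b,q,\kappa,\delta,\varepsilon$, the required number of transitions is logarithmic in $p$. The mechanisms may change every ten transitions and never recur. Weaker effects require a longer record, but they do not require longer phases.

## 7. Conclusion

A short period of persistence on an unknown side of a transition identifies the father graph at that transition, in both designs that we considered. We found the exact length of that period in the model with dropout. We also determined every hypothesis about a finite transition matrix that such persistence can identify.

The results for dependent waves need first-order Markov dynamics, positivity and exogenous changes. Theorem 2 is sharp for Definition 1, but we do not claim that the derived spacing of ten transitions is optimal. The constants in Theorem 5 are far too large for typical clinical samples, and we report no experiments. Efficient estimation remains open.

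## 8. Appendix

### 8.1 Two Convexity Facts

**Lemma 4.** *Let $\mathcal A_0,\mathcal A_1$ be non-empty sets of distributions on a finite set.*

1. *Suppose that $\mathcal A_0$ lies in the closure of $\mathcal A_1$. Suppose also that every function with mean zero throughout $\mathcal A_0$ and non-negative mean throughout $\mathcal A_1$ has mean zero throughout $\mathcal A_1$. Then the convex hulls of $\mathcal A_0$ and $\mathcal A_1$ intersect.*
2. *If a distribution $g$ lies in the linear span of $\mathcal A_0$, then $\epsilon g+(1-\epsilon)g_0\in\operatorname{conv}\mathcal A_0$ for some $g_0\in\operatorname{conv}\mathcal A_0$ and $\epsilon\in(0,1)$.*

*Proof.* Disjoint non-empty convex sets in a Euclidean space are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). If the hulls were disjoint, we would obtain a function with non-positive means on $\mathcal A_0$ and non-negative means on $\mathcal A_1$, not all zero. The closure assumption makes its means zero on $\mathcal A_0$, which contradicts the hypothesis.

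For the second claim, $g$ has total mass one and so lies in the affine hull of $\mathcal A_0$. Take $g_0$ in the relative interior of the convex hull and $\epsilon$ small. ∎

*Proof of Theorem 4(3).* Let $\mathcal A_0$ and $\mathcal A_1$ contain the laws of three replicates of an independent and a dependent binary pair, respectively. The mean of any function is a polynomial of degree at most three in $\mu_1=\mathbb EX_1$, $\mu_2=\mathbb EX_2$ and $\mu_{12}=\mathbb EX_1X_2$.

Suppose that this polynomial is non-negative and vanishes under independence. It then vanishes to second order in $\mu_{12}-\mu_1\mu_2$. It is thus divisible by the quartic $(\mu_{12}-\mu_1\mu_2)^2$ and must be zero. Apply Lemma 4(1), and fill all other waves with independent noise. ∎

### 8.2 Proof of Theorem 2

It suffices to take $w=10$ and $t=5$, since further waves can be filled with independent noise.

Write the states with $X_1=0$ as $0,1$, according to the value of $X_2$. Write those with $X_1=1$ as $\bar0,\bar1$. A transition from an unbarred state is an *exit* if it ends in a barred state and a *stay* otherwise. The *level* of a word is its number of exits from state $1$.

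We use positive initial weights of product form and kernels
$$
K(x,z)=\theta(x_1,z_1)\,\eta(x,z_2)\,\omega^{\mathbf 1[x=1,\;z_1=1]},
$$
where $\omega$ and all entries of $\theta,\eta$ are free positive numbers. Up to a constant, such a kernel equals $u(x)P(x,z)$ with $P$ in the lagged design. The edge $X_2\to X_1$ is present exactly when $\omega\ne1$.

Let $\mathcal A_0$ and $\mathcal A_1$ contain the laws of the 4-persistent subjects with $\omega=1$ and $\omega\neq1$ at transition 5, respectively. Let $\phi$ have mean zero on $\mathcal A_0$ and non-negative mean on $\mathcal A_1$. By Lemma 4(1), it suffices to show that all of its means vanish.

**Step 1: sums over classes.** Call waves 1–6 the *left window* and waves 5–10 the *right window*. The *type* of a window consists of its first state and its monomial in $(\theta,\eta)$. The type determines the multiset of departure states and the multiset of arrival values in each coordinate. It therefore determines the last state.

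A *left class* consists of the trajectories that agree outside the left window and have the same type and level within it. Define *right classes* in the same way.

Consider subjects who are persistent on a given side. Letting the initial weights and the other kernels tend to indicators fixes the window's first state and all outside waves. The unnormalized mean of $\phi$ becomes a non-negative polynomial in $(\theta,\eta,\omega)$ that vanishes at $\omega=1$. The coefficient of each monomial in $(\theta,\eta)$ is therefore divisible by $(1-\omega)^2$.

This coefficient vanishes unless the level varies by at least two within the type. Call such types *rich*. A type fixes the margins of the table that classifies departures from $0$ and $1$ as exits or stays. In a rich type, all four margins are at least two.

A window has five transitions, and a return to an unbarred state must separate two exits. A rich window thus has exactly two exits, two stays and one return. It starts unbarred, ends barred, and departs twice from each of $0$ and $1$.

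Let $U$ be its first state and $W$ the other unbarred state. The two extreme levels are attained only by the *outer words*
$$
U\,b\,W\,W\,U\,e\qquad\text{and}\qquad U\,U\,W\,b\,W\,e. \tag{5}
$$
Equality of their $\eta$-monomials forces $\{b,e\}=\{\bar0,\bar1\}$. Call the level-one words of a rich type *middle words*.

For each rich left type and each choice of outside waves, the sums of $\phi$ over the classes of levels $0,1,2$ are therefore $\alpha,-2\alpha,\alpha$ for some $\alpha$. The two rich types with first state $U$ have monomials that differ only in the free factor $\eta(b,W)$. Non-negativity thus gives $\alpha\ge0$ for each.

Likewise, rich right classes have sums $\beta,-2\beta,\beta$ with $\beta\ge0$. All other classes have sum zero. We must show that every $\alpha$ and $\beta$ vanishes.

**Step 2: moves.** A *move* replaces a trajectory by another in the same left or right class. Moves partition the trajectories into connected components. Within a component, the left class sums and the right class sums have the same total.

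Moves preserve the number of transitions between two barred states, and we will only follow components in which that number is zero. In such a window, the type fixes the transitions out of barred states. The type and level fix both coordinate margins of the transitions out of $0$ and out of $1$, as well as the multiset of arrival states.

A move therefore either reorders the same transitions or makes the exchange
$$
\{0\bar1,\ 00,\ 1\bar0,\ 11\}\ \leftrightarrow\ \{0\bar0,\ 01,\ 1\bar1,\ 10\}.
$$
With five transitions, the exchange occurs only in the two *exceptional moves*
$$
00\bar111\bar0\leftrightarrow01\bar110\bar0,\qquad
11\bar000\bar1\leftrightarrow10\bar001\bar1.
$$
All four of these windows are middle words. Outer words admit no move.

**Step 3: reduction to four cases.** Fix waves 1 and 10, the multiset of waves 1–5, and the multiset of waves 6–10. Sum $\phi\cdot2^{\text{level}}$ over the resulting set of trajectories. By Step 1, the sum is a positively weighted sum of the $\alpha$'s belonging to the set. It is also a positively weighted sum of its $\beta$'s. Hence the $\alpha$'s of the set all vanish exactly when its $\beta$'s do. It remains to show that every $\beta$ vanishes.

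Suppose that $\beta>0$ for a prefix $\lambda$ on waves 1–5 and a right type with barred states $b,e$ as in (5). By symmetry, assume that $\lambda$ ends in $0$. The two outer trajectories are
$$
\Gamma=\lambda\,|\,b110e,\qquad \Gamma'=\lambda\,|\,01b1e,
$$
where the bar separates waves 5 and 6.

The set containing them has some $\alpha>0$, so it contains a trajectory with a rich left window. Wave 6 of that trajectory is barred and its wave 10 is $e$, so wave 6 is $b$. The letters of $\lambda$ are therefore $0,0,1,1,e$.

Since $b$ occurs only once in $\lambda b$, any reordering of that window still ends in $0b$. Unless $\lambda b$ admits an exceptional move, the component of $\Gamma$ is thus a single left class in which every right window is outer. Its total is then positive, so $\lambda b$ must be outer. Hence $\lambda b$ is outer or exceptional, which leaves four prefixes.

**Step 4: the four cases.** In each case we list an entire component, using Step 2.

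1. *$\lambda=11e00$.* The component of $\Gamma'$ is the single trajectory $11e00|01b1e$. Its left window is not rich, so $\beta=0$.

2. *$\lambda=110e0$.* The component of $\Gamma'$ is
$$110e0|01b1e,\qquad 1100e|01b1e.$$
Neither left window is rich, and only the first right window is rich. So $\beta=0$.

3. *$\lambda=01e10$ with $e=\bar1$.* The component of $\Gamma$ is
$$01e10|b110e,\qquad 00e11|b110e,\qquad 00e11|1b10e.$$
No left window is outer, so the total is at most zero. Only the first right window is rich, so the total is $\beta$. Thus $\beta=0$.

4. *$\lambda=0e110$.* The component of $\Gamma'$ contains
$$0e110|01b1e,\qquad 00e11|01b1e,\qquad 00e11|b101e.$$
If $e=\bar0$, it has no other members. If $e=\bar1$, its other members are
$$01e10|b101e,\qquad 01e10|10b1e,\qquad 0101e|10b1e.$$
No left window is outer. Apart from that of $\Gamma'$, the only rich right class has prefix $01e10$, and its sum vanishes by case 3. Again $\beta=0$.

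Each case contradicts $\beta>0$. All class sums therefore vanish, and so do all means of $\phi$. ∎

### 8.3 Proof of Lemma 3

Consider trajectories of the form
$$
(o\,E_1)\cdots(o\,E_D)\ \ o\ \ x^t\,x^{t+1}\ \ o\ \ (G_1\,o)\cdots(G_D\,o),
$$
where each slot $E_k$ or $G_k$ holds three states. There are $4D+1$ transitions on each side of transition $t$. Let $\gamma_*$ have $x^t=x^{t+1}=o$ and $E_k=G_k=y_koa_k$ for all $k$.

On a persistent side, changing a slot from $y_koa_k$ to $oy_ka_k$ multiplies the density by $\Omega_o(y_k,a_k)$. By linearity, it suffices to treat a monomial $\prod_{k\in I}\Omega_o(y_k,a_k)$. Let $\gamma^{\rm left}$ make this change in the slots $E_k$ with $k\in I$. Let $\gamma^{\rm right}$ make it in the corresponding slots $G_k$.

We pass from $\gamma^{\rm left}$ to $\gamma^{\rm right}$ one index $k\in I$ at a time. Writing $y,a$ for $y_k,a_k$, we use these four steps:

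| $E_k$ | $x^tx^{t+1}$ | $G_k$ | Step |
|---|---|---|---|
| $oya$ | $oo$ | $yoa$ | start |
| $oya$ | $oa$ | $yoo$ | right |
| $ooa$ | $ya$ | $yoo$ | left |
| $ooa$ | $yo$ | $oya$ | right |
| $yoa$ | $oo$ | $oya$ | left |

A right step fixes all waves up to $t$ and preserves the multiset of transitions numbered $t$ and higher. It therefore preserves the density of a right persistent subject. A left step fixes all waves from $t+1$ onward and preserves the multiset of transitions numbered $t$ and lower. It therefore preserves the density of a left persistent subject.

We obtain a chain $\gamma_0=\gamma^{\rm left},\gamma_1,\dots,\gamma_{4|I|}=\gamma^{\rm right}$ whose steps alternate, starting with a right step. Set
$$
\Phi_I=\sum_{n=0}^{4|I|}(-1)^n\gamma_n.
$$
For a left persistent subject, the pairs $(\gamma_1,\gamma_2),(\gamma_3,\gamma_4),\dots$ cancel and leave $f_M(\gamma^{\rm left})$. For a right persistent subject, the pairs $(\gamma_0,\gamma_1),(\gamma_2,\gamma_3),\dots$ cancel and leave $f_M(\gamma^{\rm right})$. In either case, the result is $f_M(\gamma_*)\prod_{k\in I}\Omega_o(y_k,a_k)$. ∎

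### 8.4 Proof of Theorem 3

Assume the second condition. By Hilbert's basis theorem, finitely many polynomials define $H$. Apply Lemma 3 to the sum $h$ of their squares. Then $f(\Phi_h)=0$ exactly when $P_t\in H$ almost surely.

Now assume the first condition. We may suppose that $H$ is non-empty and that there are at least two states. We use only subjects without dropout.

Fix a positive initial distribution. Let $\mathcal A_0$ contain the laws of subjects who have this initial distribution, $P_1=\dots=P_t\in H$, and arbitrary positive matrices afterward. By Lemma 4(2) and identifiability,
$$
\text{every $L$-persistent population whose law lies in }\operatorname{span}\mathcal A_0\text{ has }P_t\in H\text{ almost surely.} \tag{6}
$$

*The set $H$ is algebraic.* Suppose that a positive transition matrix $Q$ satisfies every polynomial equation that holds on $H$. Trajectory probabilities of a time-constant chain are polynomials in its matrix. Every linear functional that vanishes on $\mathcal A_0$ therefore vanishes on the law of the chain with matrix $Q$. By (6), $Q\in H$.

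*The set $H$ depends only on odds ratios.* Let $P\in H$, and let $Q$ have the same odds ratios. Then
$$
Q(x,z)=\frac{P(x,z)v(z)}{\sum_{z'}P(x,z')v(z')}
$$
for a positive function $v$, which we scale so that $v<1$. Define $Q'$ in the same way from $1-v$.

Let $\pi$ be the law of waves $1,\dots,t+1$ under $P$. Let $r_Q$ be the conditional law of the later waves given $x^{t+1}$ under $Q$. After normalization, $\pi\,v(x^{t+1})\,r_Q$ is the law of a positive Markov chain whose matrices from transition $t$ onward all equal $Q$. The analogous statement holds for $1-v$ and $Q'$. Hence
$$
g=\pi\,\big[v(x^{t+1})\,r_Q+(1-v(x^{t+1}))\,r_{Q'}\big]
$$
is the law of a right persistent population in which $P_t=Q$ with positive probability.

We claim that $\pi r\in\operatorname{span}\mathcal A_0$ for every conditional law $r$ of the later waves given $x^{t+1}$. The span contains $\pi r_P$. It thus suffices to show that it contains
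$$
\pi\,\mathbf 1[x^{t+1}=z]\,(\delta_\gamma-\delta_{\gamma'}) \tag{7}
$$
for every state $z$ and all continuations $\gamma,\gamma'$, where $\delta_\gamma$ is a point mass. The span is closed, so we may use deterministic matrices after transition $t$.

First suppose that $\gamma$ and $\gamma'$ differ at each of their first $k$ positions and agree afterward. Choose deterministic later matrices that follow both continuations. At transition $t+1$, send $z$ to the first state of either $\gamma$ or $\gamma'$, and treat all other states identically. The difference of the two laws is (7).

For a general pair, let $k$ be the last position at which they differ. Choose $\gamma''$ to differ from $\gamma$ at every position before $k$ and to equal $\gamma'$ from $k$ onward. The pair $(\gamma,\gamma'')$ is of the kind just treated. The pair $(\gamma'',\gamma')$ can differ only before $k$. Induction proves the claim, and (6) gives $Q\in H$.

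Finally, normalizing the rows of the matrix $(\Omega_o(y,a))_{y,a}$ gives a transition matrix with the same odds ratios as the original one. Substitute it into the polynomial equations for $H$ and clear the positive denominators. This yields the second condition. ∎

### 8.5 Proof of Theorem 5

Let $\mu_t$ be the conditional mean of $\varphi_t$ given waves $1,\dots,t-6$. Suppose that $D$ contains $i$, $j$ and their blanket. Fix the trajectory of all variables outside $D$ on the twelve-wave window.

The mechanisms of $X_i$, $X_j$ and their children involve only variables in $D$. Their product is a positive kernel on the values of $\boldsymbol X_D$. It is 5-persistent at $t$, and on $(j,i)$-triples it has the same odds ratios as $P_t$. All other factors, and the transition into the window, agree across the eleven words.

The calculation in Lemma 2 therefore applies. Summing over the variables outside $D$ gives
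$$
\mu_t=\Pr\big(\boldsymbol X_D\text{ follows }A_1B_1C_1\mid\text{waves }1,\dots,t-6\big)\,\big(1-1/\Omega_o(y,a)\big)^2.
$$
The probability is at least $\kappa^{12|D|}\ge\kappa^{24(b+1)}$. If the edge is absent throughout $\mathcal T$, then every $\mu_t$ is zero. Otherwise, the average of $\mu_t$ is at least $\tau$ for some triple.

We now bound the sampling error for an arbitrary $D$. Split $\mathcal T$ by residue modulo 12. Within each class, the variables $\xi_t=\varphi_t-\mu_t$ are martingale differences with conditional range at most 4. Hoeffding's lemma bounds each conditional mean of $e^{s\xi_t}$ by $e^{2s^2}$. Hölder's inequality across the twelve classes then gives
$$
\mathbb E\exp\Big(s\sum_{t\in\mathcal T}\xi_t\Big)\le e^{24ms^2},
\qquad\text{so}\qquad
\Pr\Big(\Big|\frac1m\sum_{t\in\mathcal T}\xi_t\Big|\ge\frac\tau2\Big)\le2e^{-m\tau^2/384}.
$$
The algorithm computes at most $(pq)^{2b+4}$ averages. With probability at least $1-\varepsilon$, all of their errors are below $\tau/2$.

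On that event, an absent edge is omitted by taking $B$ to be the blanket. For a present edge, every $B$ fails when $B'$ is the blanket. The running time follows by enumerating the averages and the pairs $(B,B')$. ∎
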